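# The worst-case price of denoising by segmentation: Application to SNR improvement in Dynamic Contrast Enhanced image sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The signal to noise ratio (SNR) of a dynamic contrast enhanced (DCE) image sequence can be improved by segmenting it and averaging the observed time curves in each region. This is the purpose of DCE-HiSET [Liu, 2017]. We determine how far any method of this kind can go in the worst case, under independent Gaussian noise of known variance.

We look for constants $a,b,c$ such that every denoiser can be replaced by a randomized segmentation with the following guarantee. For every image and every partition $Q$ into connected regions, its quadratic risk is at most $a$ times the risk of the denoiser, plus $b$ times the squared bias and $c$ times the variance of averaging over $Q$.

For segmentations into connected regions and any fixed number of frames, the constants valid on all square grids are exactly those with
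$$a\ge 2,\qquad b\ge 1+\frac1{a-2},\qquad c\ge1 .$$
When disconnected clusters are allowed, the same conditions describe the constants valid for all three-slice volumes and all numbers of frames. On a line, every $a>1$ is valid, with finite $b$ and $c$ depending only on $a$. The unavoidable loss of 3 dB therefore starts in dimension two. The segmentations attaining these constants are proved to exist; no efficient algorithm is claimed for them.

## 1 Introduction

### 1.1 Medical context

DCE imaging records a time curve at each voxel after the injection of a contrast agent. Individual curves are very noisy, so they are usually averaged over regions before any quantitative analysis. DCE-HiSET [Liu, 2017; Liu et al., 2019] builds these regions automatically. Its *local* step produces connected regions, and its *global* step may join them into disconnected clusters. The average curve of a cluster then serves as the denoised curve of each of its voxels.

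### 1.2 Issues in SNR improvement via segmentation

The theory in [Liu, 2017] concerns exact recovery of well separated tissues. At low contrast, exact recovery is impossible, and one has to measure the error of the averaged curves instead.

Part of this error can be removed by a better test, merging order or stopping rule. Another part may come from the requirement that the output be a set of regional averages. We isolate the second part by allowing every possible segmentation method and comparing it with every possible denoiser.

### 1.3 Statistical core of this paper

We work in the Gaussian model of [Liu, 2017], but use none of its theorems. Segmentations may be randomized, and we put no limit on their computational cost.

- **In 2D**, for connected regions, we find all the constants $(a,b,c)$ valid uniformly over square grids (Theorem 2). The factor 2 is already necessary for images with two tissues and a single frame.
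- **In 3D**, we show that disconnected clusters do not improve these constants, if they must hold for all volumes and all numbers of frames (Theorem 3).
- **On a line**, the factor 2 can be replaced by $1+\varepsilon$, at the cost of larger $b$ and $c$ (Theorem 4). These depend on neither the length of the line nor the number of frames.

### 1.4 Reading guide

Section 2 reviews earlier work. Section 3 gives the model and a short general upper bound. Sections 4 and 5 prove the matching lower bounds in 2D and 3D. Section 6 treats the line.

## 2 Previous state of the art

### 2.1 Previous works related to averaging over a selected partition

**Oracle inequalities.** Birgé and Massart [2001] compare a selected least squares estimator with the best model, up to a constant factor and a penalty for the number of models. Fan and Guan [2018] obtain such results for piecewise constant signals on graphs, with complexity measured by the number of boundary edges. Verzelen et al. [2023] give optimal detection and localization rates on a line. Some price for not knowing the model must be paid by every estimator [Donoho and Johnstone, 1994]. We compare with another estimator, so this shared price does not appear in our bounds.

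**Selection and aggregation.** Selecting one function from a dictionary gives a larger remainder in sharp oracle inequalities than mixing them [Rigollet and Tsybakov, 2012, Theorem 2.1]. For density estimation in total variation, Bousquet et al. [2019] determine the optimal factors for proper and improper estimators, using minimax duality. Our question is in the same spirit, but our candidates are projections of the noisy data.

**Constrained denoisers.** A posterior sample has twice the Bayes quadratic risk. This fact underlies the factor 2 in the Kolmogorov sampler [Donoho, 2002], the perception–distortion tradeoff [Blau and Michaeli, 2018] and compression-based denoising [Song et al., 2025]. Jaffe et al. [2025] give related bounds for constrained denoisers. Theorem 1 borrows this idea.

### 2.2 Discussion

A factor 2 between projection and shrinkage is easy to exhibit. If the true intensities are independent standard Gaussians, every orthogonal projection of the data $Y$ lies at distance $\|Y\|/2$ from the posterior mean $Y/2$. It therefore has twice the Bayes risk.

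That example says nothing about images made of a few tissues. It can be placed on a line, where Theorem 4 shows that the loss is absorbed by the terms in $b$ and $c$. Our lower bounds need images whose tissue averages have negligible variance. They must also cover segmentations that choose regions so that the noise cancels. To our knowledge, the exact constants and their dependence on dimension are new.

## 3 Segmentation compared with an arbitrary denoiser

In this section, we state the objective, reduce it to a Bayesian problem and prove an upper bound for every landscape.

### 3.1 Statistical model and objective

The landscape $\mathcal X$ is a finite connected graph with $N$ voxels. Square grids have the 4-neighbor structure, and volumes are boxes with the 6-neighbor structure. An *image* $\mu=(\mu_x)_{x\in\mathcal X}$ assigns a time curve $\mu_x\in\mathbf R^n$ to each voxel.

**Assumption 1** *We observe $Y=\mu+\eta$, where the $Nn$ entries of $\eta$ are independent standard Gaussian variables.*

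This is model (3.10) with Assumption 3 of [Liu, 2017], and it is in force throughout. We write $|\cdot|$ for the norm of a curve or the cardinality of a set. For an image $u$ and $C\subset\mathcal X$, let
$$u(C)=\sum_{x\in C}u_x,\qquad \|u\|_C^2=\sum_{x\in C}|u_x|^2,\qquad \|u\|=\|u\|_{\mathcal X}.$$

We identify a partition $P$ with the map that averages an image over each of its regions. This map is an orthogonal projection of rank $n|P|$. A partition is *connected* if all its regions are connected.

A *denoiser* is any measurable map $f$ from images to images. Its risk is $R(f,\mu)=\mathbf E\|f(Y)-\mu\|^2$. A *rule* $\hat P$ chooses a partition from $Y$, possibly at random. Its risk is $R(\hat P,\mu)=\mathbf E\|\hat PY-\mu\|^2$. A *local* rule returns connected partitions, while a *global* rule may return any partition.

**Definition 1** *Let $a,c\in[0,\infty)$ and $b\in[0,\infty]$. The triple $(a,b,c)$ is "attainable" by local (resp. global) rules on $(\mathcal X,n)$ if, for every denoiser $f$, there is a local (resp. global) rule $\hat P$ such that*
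$$R(\hat P,\mu)\le a\,R(f,\mu)+b\,\|\mu-Q\mu\|^2+c\,n|Q| \tag{3.1}$$
*for every image $\mu$ and every connected partition $Q$.*

We use the conventions $1/0=\infty$ and $\infty\cdot0=0$. Thus $b=\infty$ restricts (3.1) to images that are constant on the regions of $Q$. Our objective is to find the attainable triples. We set
$$\mathcal R=\Big\{(a,b,c):\ a\ge2,\ \ b\ge1+\frac1{a-2},\ \ c\ge1\Big\}.$$

### 3.2 Reduction to a prior

The first lemma is a form of the minimax theorem of statistical decision theory [Le Cam, 1986].

**Lemma 1** *Fix a nonempty family of partitions and a function $\Phi$ from images to $[0,\infty]$. Suppose that, for every finitely supported prior $\pi$ with $\int\Phi\,d\pi<\infty$, some rule in the family has Bayes risk at most $\int\Phi\,d\pi$. Then a single rule in the family satisfies $R(\hat P,\mu)\le\Phi(\mu)$ for all $\mu$.*

**Proof of Lemma 1:** A rule is a finite collection of functions $q_P(y)\ge0$ with sum 1. These collections form a convex, weak-* compact subset of a product of $L^\infty$ spaces. Each risk is affine and weak-* continuous, because $\|Py-\mu\|^2e^{-\|y-\mu\|^2/2}$ is integrable.

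Let $F$ be a finite set of images on which $\Phi$ is finite. The risk vectors form a compact convex subset of $\mathbf R^F$. If this subset missed the orthant of vectors bounded above by $\Phi$, a strictly separating linear form would have nonnegative coefficients. After normalization, it would be a prior contradicting the hypothesis. Hence any finitely many of the constraints can be met, and compactness gives all of them. □

Fix a finitely supported prior. Given $Y$, let $\mu_1,\mu_2$ be independent draws from the posterior, and put
$$m=\mathbf E[\mu_1\mid Y],\qquad r=\mathbf E\|\mu_1-m\|^2,\qquad \eta_i=Y-\mu_i .$$
Each pair $(\mu_i,Y)$ has the law of $(\mu,Y)$, so $\eta_i$ is standard Gaussian and independent of $\mu_i$. Every denoiser has Bayes risk at least $r$. The best rule in a given family has Bayes risk
$$r+\mathbf E\min_P\|PY-m\|^2 . \tag{3.2}$$

**Lemma 2** *Let $\Pi$ be a random orthogonal projection and $k=\mathbf E\operatorname{tr}\Pi$.*

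1. *If $\Pi$ is a function of $\mu_1$, then $\mathbf E\langle\Pi\eta_1,m\rangle=\mathbf E\|\Pi(\mu_2-m)\|^2\le\sqrt{kr}$.*
2. *If $\Pi$ is a function of $(\mu_1,\mu_2)$, then $\mathbf E\|\Pi\eta_1\|^2\le2k+r$.*

**Proof of Lemma 2:** The posterior weight $p_\zeta(y)$ of an atom $\zeta$ satisfies $\nabla p_\zeta=p_\zeta\,(\zeta-m)$. Condition on $\mu_1$ and use Gaussian integration by parts [Stein, 1981]. For $F=F(\mu_1,\mu_2,\eta_1)$ affine in $\eta_1$, this gives
$$\mathbf E\langle\eta_1,F\rangle=\mathbf E\operatorname{div}_{\eta_1}F+\mathbf E\langle\mu_2-m,F\rangle .$$

For part 1, take $F=\Pi\mu_2$. The equality follows from $\mathbf E[\mu_2\mid Y,\mu_1]=m$. Its left side also equals $\mathbf E\langle\Pi\eta_1,m-\mu_1\rangle$, which is at most $\sqrt{kr}$.

For part 2, take $F=\Pi\eta_1$. Then $\mathbf E\|\Pi\eta_1\|^2\le k+\frac12r+\frac12\mathbf E\|\Pi\eta_1\|^2$. □

### 3.3 General upper bound

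**Theorem 1 - Any landscape -** *Fix a nonempty family of partitions, a denoiser $f$ and $t\ge0$. There is a rule in the family such that, for every $\mu$ and every $Q$ in the family,*
$$R(\hat P,\mu)\le(2+t)R(f,\mu)+(1+1/t)\|\mu-Q\mu\|^2+n|Q| .$$
*In particular, every triple in $\mathcal R$ is attainable by local rules on every $(\mathcal X,n)$.*

**Proof of Theorem 1:** Let $\Phi(\mu)$ be the minimum of the right side over $Q$, and fix a prior as in Lemma 1. Let $Q_1$ be a minimizer for $\mu_1$, chosen as a function of $\mu_1$. Since $Q_1Y-m=(Q_1\mu_1-m)+Q_1\eta_1$,
$$\mathbf E\|Q_1Y-m\|^2=\mathbf E\|Q_1\mu_1-m\|^2+n\mathbf E|Q_1|-2\mathbf E\langle Q_1\eta_1,m\rangle .$$
The last expectation is nonnegative by Lemma 2. Therefore
$$\mathbf E\|Q_1Y-m\|^2\le(1+t)r+(1+1/t)\mathbf E\|\mu_1-Q_1\mu_1\|^2+n\mathbf E|Q_1| . \tag{3.3}$$
We conclude with (3.2) and Lemma 1. □

### 3.4 Algorithm for a list of segmentations

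The rule of Theorem 1 is not explicit. If we accept $c=b$, an explicit rule is obtained by sampling from weights of the Q-aggregation type [Dai et al., 2012].

**Proposition 1** *Let $z,u_1,\dots,u_M$ be images, $t>0$ and $\lambda=1/(1+t)$. Let the probability vector $q$ minimize $\sum_jq_j\|u_j-z\|^2+\lambda\|\sum_jq_ju_j-z\|^2$. Then, for all $\mu$ and $k$,*
$$\sum_jq_j\|u_j-\mu\|^2\le(2+t)\|z-\mu\|^2+(1+1/t)\|u_k-\mu\|^2 .$$

**Proof of Proposition 1:** Translate so that $z=0$, and put $\bar u=\sum_jq_ju_j$. First-order optimality gives $\sum_jq_j\|u_j\|^2\le\|u_k\|^2+2\lambda\langle\bar u,u_k-\bar u\rangle$. The left side of the claim is thus at most
$$\|u_k\|^2+\|\mu\|^2+2\langle\lambda u_k-\mu,\bar u\rangle-2\lambda\|\bar u\|^2
\le\|u_k\|^2+\|\mu\|^2+\frac{\|\lambda u_k-\mu\|^2}{\lambda(1-\lambda)} .$$
The last expression equals $(1+1/\lambda)\|\mu\|^2+\|u_k-\mu\|^2/(1-\lambda)$. □

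This inequality is deterministic. It applies, for example, when $z=f(Y)$ and the $u_j$ are the averaged sequences returned by DCE-HiSET for several values of its tuning parameter $\delta$.

## 4 Segmentation of 2D image sequences

In this section, we show that the constants of Theorem 1 cannot be improved for connected regions in the plane.

**Theorem 2 - Local rules in 2D -** *Fix $n\ge1$. A triple is attainable by local rules on all square grids if and only if it belongs to $\mathcal R$.*

The proof uses a lemma that will serve again in 3D. We place some voxels between two tissue curves, at a contrast too low to reveal which tissue is closer. Such a voxel suffers from bias in a large region and from noise in a small one.

Fix the class of rules, local or global. A set is *allowed* if it can be a region for such a rule. For an image $z$, write
$$V_z(C)=\sum_{x\in C}\Big|z_x-\frac{z(C)}{|C|}\Big|^2=\frac1{|C|}\sum_{\{x,y\}\subset C}|z_x-z_y|^2 .$$

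**Definition 2** *Let $0<\gamma<1$. A "$\gamma$-configuration" consists of an image $z$, a nonempty set $A\subset\mathcal X$, unit vectors $(v_x)_{x\in A}$, a contrast $0<h\le\gamma$ and an integer $s\ge1$. For $\sigma\in\{\pm1\}^A$, let $v^\sigma$ be the image equal to $\sigma_xv_x$ on $A$ and to zero elsewhere. With $\mathcal E=h^2|A|$, we require:*

- **(H1)** *Every allowed $C$ with $|C|>s$ satisfies $V_z(C)\ge(1-\gamma)h^2|C\cap A|$.*
- **(H2)** *For every true image and every $x\in A$, with probability at least $1-\gamma$, all allowed $C\ni x$ with $|C|\le s$ satisfy $|(Y-z)(C)|^2/|C|\ge sh^2$.*
- **(H3)** *For every $\sigma$, the image $z+hv^\sigma$ is constant on the regions of a connected partition $Q^\sigma$ with $n|Q^\sigma|\le\gamma\mathcal E$.*

**Lemma 3** *In a $\gamma$-configuration, let $\theta\in[0,1]$ and $\mu=z+\theta hv^\sigma$, with $\sigma$ uniform. Every rule of the class has Bayes risk at least $(1+\theta^2-5\gamma)\mathcal E$.*

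*Consequently, if a collection of pairs $(\mathcal X,n)$ carries $\gamma$-configurations for arbitrarily small $\gamma$, every triple attainable on all these pairs belongs to $\mathcal R$.*

**Proof of Lemma 3:** For any partition $P$,
$$\|PY-z\|^2=\sum_{C\in P}\Big(V_z(C)+\frac{|(Y-z)(C)|^2}{|C|}\Big).$$
Call $x\in A$ *good* if the event in (H2) occurs. By (H1) for large regions and (H2) for small ones, each allowed region contributes at least $(1-\gamma)h^2$ per good voxel that it contains. Hence the output $u=\hat PY$ of any rule satisfies
$$\mathbf E\|u-z\|^2\ge(1-\gamma)^2\mathcal E .$$

The posterior mean equals $z$ outside $A$. On $A$,
$$m_x-z_x=\theta h\tanh\big(\theta h\langle Y_x-z_x,v_x\rangle\big)\,v_x .$$
Since $|\tanh y|\le|y|$, we get $\mathbf E\|m-z\|^2\le2h^4|A|\le2\gamma^2\mathcal E$. Therefore
$$\begin{aligned}
\mathbf E\|u-\mu\|^2&=\mathbf E\|u-z\|^2+\theta^2\mathcal E-2\mathbf E\langle u-z,m-z\rangle\\
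&\ge(1-\gamma)\mathbf E\|u-z\|^2+\theta^2\mathcal E-\gamma^{-1}\mathbf E\|m-z\|^2\\
&\ge(1+\theta^2-5\gamma)\mathcal E .
\end{aligned}$$

For the second assertion, apply (3.1) with the constant denoiser $f\equiv z$ and with $Q=Q^\sigma$. The denoiser has risk $\theta^2\mathcal E$, and (H3) gives $\|\mu-Q^\sigma\mu\|^2\le(1-\theta)^2\mathcal E$. Average over $\sigma$, divide by $\mathcal E$ and let $\gamma\to0$:
$$1+\theta^2\le a\theta^2+b(1-\theta)^2\qquad(0\le\theta\le1).$$
The choice $\theta=1$ gives $a\ge2$. If $b<\infty$, the choice $\theta=b/(a-1+b)$ gives $(a-1)b\ge a-1+b$, that is, $(a-2)(b-1)\ge1$.

Finally, take $\mu=0$, $f\equiv0$ and $Q=\{\mathcal X\}$. Every partition refines $Q$, so every rule has risk at least $\mathbf E\|QY\|^2=n$. Hence $c\ge1$. □

**Proof of Theorem 2:** Sufficiency follows from Theorem 1. For necessity, we build a $\gamma$-configuration for local rules.

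Let $s=\lceil1/\gamma\rceil$. Let $c_s$ be the number of connected subsets of $\mathbf Z^2$ of size at most $s$ that contain the origin. Put $h=\gamma/(c_s\sqrt s)$, and choose an integer $k\ge2n/(\gamma h^2)$.

In the square grid of side $2sk$, pick a row that is neither the first nor the last. Let $A$ consist of $k$ voxels of this row, with spacing $2s$. Fix a unit vector $v\in\mathbf R^n$ and set $v_x=v$ on $A$. Define $z=0$ on $A$, $z=-hv$ strictly below the row, and $z=hv$ elsewhere.

*(H1).* Let $C$ be connected, with $|C|>s$ and $p=|C\cap A|$. Then $|C|\ge sp$. This is clear for $p\le1$, and for $p\ge2$ the set $C$ meets at least $2s(p-1)\ge sp$ columns. Counting only the pairs with exactly one voxel in $A$,
$$V_z(C)\ge h^2\,\frac{p(|C|-p)}{|C|}\ge(1-\gamma)h^2p .$$

*(H2).* The vector $(Y-z)(C)/\sqrt{|C|}$ is Gaussian with identity covariance. Its first coordinate has density at most $1/\sqrt{2\pi}$, so its norm is below $\sqrt s\,h$ with probability at most $\sqrt s\,h$. A union bound over at most $c_s$ sets gives $\gamma$.

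*(H3).* The image $z+hv^\sigma$ takes only the values $\pm hv$. Both level sets are connected, because each voxel of the chosen row has a neighbor above it and a neighbor below it. Also $2n\le\gamma h^2k$.

Lemma 3 concludes. □

This example also quantifies a possible benefit of the global step.

**Corollary 1** *For every $n$ and $0<\gamma<1$, there are a square grid, a number $\mathcal E>0$ and a finite set of images, each constant on two connected regions, such that:*

- *averaging over the true regions has risk at most $\gamma\mathcal E$;*
- *one fixed partition into three clusters has risk at most $(1+2\gamma)\mathcal E$ at every image of the set;*
- *every local rule has risk at least $(2-5\gamma)\mathcal E$ at some image of the set.*

**Proof of Corollary 1:** Take $\theta=1$ in the configuration above. Averaging over the three level sets of $z$ has squared bias at most $\|\mu-z\|^2=\mathcal E$ and variance $3n\le2\gamma\mathcal E$. The other two claims are (H3) and Lemma 3. □

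## 5 Segmentation of 3D image sequences

In Corollary 1, a global rule succeeds by pooling all the ambiguous voxels. In a volume, each tissue can touch many others. The ambiguous voxels can then have too many different curves to be pooled.

**Theorem 3 - Global rules in 3D -** *A triple is attainable by global rules on all volumes with three slices, for all $n$, if and only if it belongs to $\mathcal R$. The same holds for local rules.*

**Proof of Theorem 3:** Every local rule is a global rule. By Theorem 1 and Lemma 3, it is enough to build a $\gamma$-configuration in which all nonempty sets are allowed.

Put $h=\gamma$, choose an integer $k$ with $k^2\ge1/(\gamma h^2)$, and let $s=\lceil2k^2/\gamma\rceil$. The integer $n$ will be chosen last. Take
$$\mathcal X=\{1,\dots,k2^n\}^2\times\{1,2,3\}.$$
Divide each of the first two axes into $2^n$ bands of width $k$, labeled by $\{\pm1\}^n$. A voxel then has a row label $\kappa$ and a column label $\kappa'$.

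Let $A$ be the set of voxels of slice 2 whose two labels differ in exactly one coordinate. Thus $|A|=k^2n2^n$. On $A$, set
$$z_x=h\,\frac{\kappa+\kappa'}2,\qquad v_x=\frac{\kappa-\kappa'}2 .$$
Outside $A$, set $z_x=h\kappa$ in slices 1 and 2, and $z_x=h\kappa'$ in slice 3.

*(H1).* The values of $z$ outside $A$ are vertices of the cube $[-h,h]^n$. Its values on $A$ are midpoints of edges, each taken at exactly $2k^2$ voxels. A midpoint is at squared distance at least $h^2$ from every vertex, and at least $2h^2$ from every other midpoint. With $p=|C\cap A|$, this gives
$$V_z(C)\ge h^2\,\frac{p(|C|-p)+p(p-2k^2)}{|C|}=\Big(1-\frac{2k^2}{|C|}\Big)h^2p .$$
For $|C|>s$, the right side is at least $(1-\gamma)h^2p$.

*(H2).* A Gaussian vector in $\mathbf R^n$ with identity covariance has density at most $(2\pi)^{-n/2}$. Its squared norm is therefore below $sh^2$ with probability at most
$$\frac{(sh^2/2)^{n/2}}{\Gamma(n/2+1)}\le\Big(\frac{esh^2}{n}\Big)^{n/2}.$$
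There are at most $N^s=(3k^24^n)^s$ nonempty sets of size at most $s$. The product of these two bounds tends to zero as $n\to\infty$, since $h,k,s$ are fixed. Choose $n$ so that it is at most $\gamma$.

*(H3).* In the image $z+hv^\sigma$, every voxel of slice 2 has the same curve as its neighbor in slice 1 or its neighbor in slice 3. The row band $\kappa$ of slice 1 is joined to the column band $\kappa$ of slice 3 through the block $(\kappa,\kappa)$ of slice 2. Hence all $2^n$ level sets are connected. Finally, $n2^n=|A|/k^2\le\gamma\mathcal E$. □

For fixed $\gamma$, the number of frames in this construction is of order $\log N$.

## 6 Segmentation along a line

In this section, $\mathcal X$ is the path $\{1,\dots,N\}$ and all partitions are into intervals. We show that the previous lower bounds have no counterpart here.

**Theorem 4 - No loss in the leading constant on a line -** *For every $\varepsilon>0$, there is a finite $C_\varepsilon$ such that $(1+\varepsilon,C_\varepsilon,C_\varepsilon)$ is attainable by local rules on every path and for every $n$.*

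The rule behind Theorem 1 keeps every feature of one posterior draw, including those fitted to noise. Here we take two draws and keep the cuts on which they nearly agree. Lemmas 4 and 5 show that the posterior mean is nearly constant on a subdivision of the partition of either draw. Lemma 6 extracts a common coarsening, up to small shifts of the cuts.

### 6.1 Notation

Fix a finitely supported prior. Let $Q_i$ minimize $\|\mu_i-Q\mu_i\|^2+n|Q|$, with a fixed way of breaking ties. Put
$$\nu_i=Q_i\mu_i,\qquad\beta_i=\mu_i-\nu_i,\qquad\xi_i=\nu_i-m,\qquad d=\nu_2-\nu_1=\xi_2-\xi_1,$$
$$\omega=\mathbf E\big(\|\beta_1\|^2+n|Q_1|\big)>0 .$$

Until the last paragraph of the proof, we assume $\omega\le r$. For a random image $u$, let
$$[u]=\big(\mathbf E\|u\|^2/r\big)^{1/2}.$$
The constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a bound that tends to zero with $\omega/r$ when the auxiliary parameters $L,M,\Lambda$ below are fixed. It is uniform in $N$, $n$ and the prior. In particular,
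$$[\beta_i]=o(1),\qquad[\xi_i]\le2,\qquad[d]\le4 .$$

Let $\{i,j\}=\{1,2\}$. If a partition $S$ is a function of $\mu_i$ with $|S|\le M|Q_i|$, then independence and Lemma 2 give
$$[S\eta_i]=o(1),\qquad[S(\mu_j-m)]=o(1),\qquad[S\xi_j]=o(1). \tag{6.1}$$
If a partition $G$ is a function of $(\mu_1,\mu_2)$ with $|G|\le M(|Q_1|+|Q_2|)$, then Lemma 2 gives
$$[G\eta_i]\le1+o(1). \tag{6.2}$$

A *cell* is a nonempty intersection $Z=J_1\cap J_2$, with $J_1\in Q_1$ and $J_2\in Q_2$. The image $d$ has a constant value $d_Z$ on each cell. Fix an integer $L\ge1$. A cell has

- *type 2* if $|J_2|\le2L|Z|$;
- *type 1* if it does not have type 2 and $|J_1|\le2L|Z|$;
- *type 0* otherwise.

Restricting $d$ to the cells of each type gives $d=d^{(0)}+d^{(1)}+d^{(2)}$.

### 6.2 Small shifts of a boundary

**Lemma 4** *We have $[d^{(0)}]^2\le O(L^{-1/2})+o(1)$.*

**Proof of Lemma 4:** *A count of pairs.* For distinct $J,J'\in Q_1$, let $g$ be the number of voxels strictly between them. Define
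$$\lambda(J,J')=\begin{cases}\min(1,|J'|/g)&\text{if } g\le|J|,\\0&\text{otherwise.}\end{cases}$$
We claim that
$$\sum_{J\ne J'}\lambda(J,J')\le8|Q_1| . \tag{6.3}$$

For fixed $J$, at most one $J'$ on each side has positive weight and $|J'|>|J|$. These pairs contribute at most $2|Q_1|$.

Now fix $J'$ and a side. List by increasing distance the intervals $J$ on that side with positive weight and $|J|\ge|J'|$. Their gaps satisfy $g_{k+1}\ge g_k+\max(g_k,|J'|)$, so $g_k\ge2^{k-2}|J'|$ for $k\ge2$. Their weights sum to at most 3. These pairs contribute at most $6|Q_1|$, which proves (6.3).

*A bound on the noise.* Let $\Delta$ be the value of $\nu_1$ on $J'$ minus its value on $J$. Define
$$D(J,J')=\max_Z\Big\{\langle\Delta,\eta_1(Z)\rangle-\tfrac18|\Delta|^2|Z|\Big\},$$
where $Z$ runs over the end segments of $J$ on the side facing $J'$, including the empty one. Given $\mu_1$, the exponential of one quarter of the expression in braces is a martingale in $|Z|$ with mean 1. The maximal inequality gives $\mathbf P(D>y\mid\mu_1)\le e^{-y/4}$, so $\mathbf E[D\mid\mu_1]\le4$. By (6.3),
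$$\mathbf E\sum_{J\ne J'}\lambda(J,J')D(J,J')\le32\,\omega . \tag{6.4}$$

*Cells of type 0.* Let $Z=J_1\cap J_2$ have type 0. Neither interval contains the other, so $Z$ is an end segment of both. Let $H$ consist of the $L|Z|$ voxels immediately beyond that end of $J_1$. Then $H\subset J_2$ and $|H|\le|J_1|$.

If $x\in H$ lies in $J'\in Q_1$, then $d_Z-d_x$ is the vector $\Delta$ of the pair $(J_1,J')$. Hence
$$\langle d_Z,\eta_1(Z)\rangle\le D(J_1,J')+\tfrac14|Z|\big(|d_Z|^2+|d_x|^2\big)+|d_x|\,|\eta_1(Z)| .$$

We average this over $x\in H$. An interval $J'$ meeting $H$ has gap less than $|H|$ from $J_1$, so $|J'\cap H|/|H|\le\lambda(J_1,J')$. The average of $|d_x|^2$ is at most $\|d\|_{J_2}^2/(L|Z|)$. Thus
$$\langle d_Z,\eta_1(Z)\rangle\le\sum_{J'\cap H\ne\emptyset}\lambda(J_1,J')D(J_1,J')+\frac{\|d\|_Z^2}4+\frac{\|d\|_{J_2}^2}{4L}+\frac{\|d\|_{J_2}}{\sqrt L}\,\frac{|\eta_1(Z)|}{\sqrt{|Z|}} .$$

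Now sum over the cells of type 0. Each pair $(J_1,J')$ occurs at most once, and each $J_2$ at most twice. With $G$ the partition into cells, the Cauchy–Schwarz inequality gives
$$\langle d^{(0)},\eta_1\rangle\le\sum_{J\ne J'}\lambda(J,J')D(J,J')+\frac{\|d^{(0)}\|^2}4+\frac{\|d\|^2}{2L}+\sqrt{\frac2L}\,\|d\|\,\|G\eta_1\| .$$
By (6.2) and (6.4),
$$r^{-1}\mathbf E\langle d^{(0)},\eta_1\rangle\le\tfrac14[d^{(0)}]^2+O(L^{-1/2})+o(1).$$

Exchanging the two draws preserves the cells of type 0 and changes the sign of $d$. The same bound therefore holds for $-r^{-1}\mathbf E\langle d^{(0)},\eta_2\rangle$. Since $d=\eta_1-\eta_2+\beta_1-\beta_2$, we obtain
$$[d^{(0)}]^2\le\tfrac12[d^{(0)}]^2+O(L^{-1/2})+o(1).\qquad\square$$

### 6.3 Approximation of the posterior mean

For a partition $Q$ and an integer $K\ge1$, let $Q^K$ divide each $J\in Q$, in a fixed way, into $\min(K,|J|)$ intervals whose lengths differ by at most 1. Every piece has length at least $|J|/(2K)$. Every piece other than a singleton has length at most $2|J|/K$.

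Write $\mathrm{TV}_J(u)=\sum_{x,x+1\in J}|u_{x+1}-u_x|$. On each piece, $u$ differs from its average by at most its total variation there. Hence
$$\|u-Q^Ku\|_J^2\le\frac{2|J|}K\,\mathrm{TV}_J(u)^2 . \tag{6.5}$$

**Lemma 5** *Let $K=L^3$ and $S_i=Q_i^K$. Then $[m-S_im]^2\le O(L^{-1/4})+o(1)$ for $i=1,2$.*

**Proof of Lemma 5:** We first record a consequence of (6.5). Suppose that, on each $J\in Q_i$, the image $u$ has the form $\sum_Zu_Z\mathbf 1_Z$, with disjoint intervals $Z\subset J$ of length at least $|J|/(2L)$. There are at most $2L$ such intervals in $J$, so
$$\mathrm{TV}_J(u)^2\le8L\sum_Z|u_Z|^2\le\frac{16L^2}{|J|}\|u\|_J^2 .$$
It follows that
$$\|u-S_iu\|\le6L^{-1/2}\|u\| . \tag{6.6}$$

By symmetry, it is enough to treat $i=1$. Put $e=m-S_1m=S_1\xi_1-\xi_1$, so that $[e]\le2$. This image is a function of $(Y,\mu_1)$ and is orthogonal to the range of $S_1$. Therefore
$$\mathbf E\|e\|^2=\mathbf E\langle e,\mu_2-\nu_1\rangle=\mathbf E\big\langle e,\ \beta_2+d^{(0)}+d^{(1)}+d^{(2)}\big\rangle .$$
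We bound the four terms after division by $r$.

The first is $o(1)$. The second is at most $O(L^{-1/4})+o(1)$ by Lemma 4. For the third, $\langle e,d^{(1)}\rangle=\langle e,d^{(1)}-S_1d^{(1)}\rangle$, so (6.6) bounds it by $O(L^{-1/2})$.

For the fourth, let $T$ be the orthogonal projection that averages over each cell of type 2 and sets all other voxels to zero. Then $d^{(2)}=Td$, and
$$\langle e,Td\rangle=-\langle T\xi_1,\ d+S_1\xi_1\rangle+\langle TS_1\xi_1,\xi_2\rangle . \tag{6.7}$$
By (6.6) with $i=2$, the operator $(I-S_2)T$ has norm at most $6L^{-1/2}$, and so does its adjoint. With (6.1),
$$[T\xi_1]\le[S_2\xi_1]+6L^{-1/2}[\xi_1]\le O(L^{-1/2})+o(1).$$
This controls the first term of (6.7).

For its second term, let $v=S_1\xi_1$ and $u=Tv$, and fix $J\in Q_1$. All cells in $J$ except possibly the first and the last are whole intervals of $Q_2$. The cells of type 2 in $J$ are therefore consecutive.

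Let $U\subset J$ be a piece of $S_1$. The function $T\mathbf 1_U$ equals 1 on a possibly empty interval, takes constant values in $[0,1]$ on at most two further cells of $J$, and vanishes elsewhere. So $\mathrm{TV}_J(T\mathbf 1_U)\le6$, and
$$\mathrm{TV}_J(u)^2\le36K\sum_{U\subset J}|v_U|^2\le\frac{72K^2}{|J|}\|v\|_J^2 .$$
Let $S'=Q_1^{K^3}$. By (6.5), $\|u-S'u\|\le12K^{-1/2}\|\xi_1\|$. Hence
$$|\langle u,\xi_2\rangle|\le\|\xi_1\|\Big(\|S'\xi_2\|+12K^{-1/2}\|\xi_2\|\Big).$$
By (6.1), the expectation of the right side, divided by $r$, is at most $O(K^{-1/2})+o(1)$. □

### 6.4 Common coarsening of two partitions

The next lemma is deterministic. Its second part uses the classical chaining of local variance bounds over a Whitney decomposition.

**Lemma 6** *For every $\Lambda>2$, there is a finite $B_\Lambda$ with the following property. For any two interval partitions $S_1,S_2$, there is an interval partition $P$, coarser than $S_1$, such that $\|(I-S_2)P\|_{\mathrm{op}}\le2/\sqrt\Lambda$ and*
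$$\|u-Pu\|^2\le B_\Lambda\big(\|u-S_1u\|^2+\|u-S_2u\|^2\big)\quad\text{for every image }u. \tag{6.8}$$

**Proof of Lemma 6:** Regard images as step functions on $[0,N]$. The *cuts* of a partition are the endpoints of its intervals, including $0$ and $N$. For an interior cut $p$ of $S_1$, let $w(p)$ be its distance to the nearest cut of $S_2$.

Start with the cuts $0$ and $N$. Examine the interior cuts of $S_1$ in nondecreasing order of $w$, from left to right in case of ties. Keep $p$ if it is at distance at least $\Lambda w(p)$ from all cuts already kept. Let $P$ be the resulting partition. It has two properties:

1. Both intervals of $P$ adjacent to a kept interior cut $p$ have length at least $\Lambda w(p)$, because cuts kept later have $w$ at least as large.
2. A rejected cut $p$ is at distance less than $\Lambda w(p)$ from a cut of $P$.

*Operator bound.* Let $v=Pv$. Move each interior cut of $P$ to a nearest cut of $S_2$, keeping the successive values of $v$. By property 1 and $\Lambda>2$, the segments swept by these moves are disjoint. The resulting function $v'$ lies in the range of $S_2$, and
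$$\|v-v'\|^2=\sum_pw(p)\,|v(p+)-v(p-)|^2\le\frac4\Lambda\|v\|^2 .$$

*Proof of (6.8).* Put $\varphi=|u-S_1u|^2+|u-S_2u|^2$, and fix an interval $J$ of $P$. Call an open interval $W\subset J$ *short* if $\Lambda|W|\le\operatorname{dist}(W,\partial J)$, where $|W|$ now denotes length. By property 2, a short interval cannot contain both a cut of $S_1$ and a cut of $S_2$. So one of $S_1u$ and $S_2u$ is constant on it. Writing $\bar u_W$ for the mean of $u$ on $W$, we get
$$\int_W|u-\bar u_W|^2\le\int_W\varphi . \tag{6.9}$$

Let $q=(1+1/\Lambda)^{-1/2}$. Divide $J$ at the points at distance $q^k|J|/2$ from either end, for all $k\ge0$. Starting from the middle, call the pieces $U_0,U_1,\dots$ on the left and $U_0',U_1',\dots$ on the right.

The union of two adjacent pieces is short. Indeed, the ratio of its length to its distance from $\partial J$ is $q^{-2}-1=1/\Lambda$, except for the central pair, where it is $2(1-q)/q\le q^{-2}-1$. For adjacent pieces $U,U'$ with $|U'|\le|U|$, (6.9) therefore gives
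$$|U'|\,|\bar u_{U'}-\bar u_U|^2\le2\int_{U\cup U'}\varphi .$$

Set $y_k=|U_k|^{1/2}|\bar u_{U_k}-\bar u_{U_0}|$ and $y_k'=|U_k'|^{1/2}|\bar u_{U'_k}-\bar u_{U_0}|$. Since $|U_{k+1}|=q|U_k|$,
$$y_0=0,\qquad y_0'\le\Big(2\int_{U_0\cup U_0'}\varphi\Big)^{1/2},\qquad y_{k+1}\le\sqrt q\,y_k+\Big(2\int_{U_k\cup U_{k+1}}\varphi\Big)^{1/2},$$
and the same recursion holds on the right. Each piece belongs to two adjacent pairs. Young's convolution inequality gives
$$\sum_k\big(y_k^2+y_k'^2\big)\le\frac4{(1-\sqrt q)^2}\int_J\varphi .$$
Adding (6.9) for the individual pieces, we obtain
$$\int_J|u-\bar u_J|^2\le\int_J|u-\bar u_{U_0}|^2\le B_\Lambda\int_J\varphi,\qquad B_\Lambda=1+\frac4{(1-\sqrt q)^2}.$$
Summing over $J$ proves (6.8). □

**Proof of Theorem 4:** Apply Lemma 6 to the partitions $S_1,S_2$ of Lemma 5. The resulting $P$ satisfies
$$[m-Pm]^2\le B_\Lambda\,O(L^{-1/4})+o(1).$$
Let $G$ be the common refinement of $S_1$ and $S_2$. Since $PS_1=P$, $PG=P$ and $S_2G=S_2$,
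$$P(Y-m)=PS_1(\mu_2-m)+PS_2\eta_2+P(I-S_2)G\eta_2 .$$
By (6.1), (6.2) and the operator bound of Lemma 6, $[P(Y-m)]\le2/\sqrt\Lambda+o(1)$. By orthogonality,
$$[PY-m]^2\le\frac4\Lambda+B_\Lambda\,O(L^{-1/4})+o(1).$$

Choose $\Lambda$ so that the first term is at most $\varepsilon/3$. Then choose $L$ so that the second is at most $\varepsilon/3$. There is now $\rho\in(0,1]$, depending only on $\varepsilon$, such that the third is at most $\varepsilon/3$ whenever $\omega\le\rho r$. In that case, the Bayes risk (3.2) is at most $(1+\varepsilon)r$.

If $\omega>\rho r$, we use (3.3) with $t=1$, which holds for any partition $Q_1$ that is a function of $\mu_1$. It bounds (3.2) by $3r+2\omega\le(3/\rho+2)\omega$. In both cases, the Bayes risk is at most $(1+\varepsilon)r+C_\varepsilon\omega$, with $C_\varepsilon=3/\rho+2$. We conclude by applying Lemma 1 to
$$\Phi(\mu)=(1+\varepsilon)R(f,\mu)+C_\varepsilon\min_Q\big(\|\mu-Q\mu\|^2+n|Q|\big).\qquad\square$$

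## Conclusion

Under independent Gaussian noise of unit variance, every denoiser is matched by a randomized segmentation with at most twice its risk plus $n\ell$, on all images made of $\ell$ connected homogeneous regions. No change to the local step of DCE-HiSET can improve this factor uniformly over 2D grids. No change to either step can improve it uniformly over 3D volumes and numbers of frames. In both settings, the exact tradeoff for inhomogeneous regions is $(a-2)(b-1)=1$. On a line, the leading factor can be made arbitrarily close to 1.

These are worst-case results, and the hard images have contrast below the noise level. They do not describe the performance of DCE-HiSET on typical clinical data. We have not determined the constants for global rules restricted to 2D grids, the best dependence of $C_\varepsilon$ on $\varepsilon$, or the constants attainable in polynomial time.
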